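# Rigidity-Preserving Formation Tracking with One Barrier Constraint: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the theorem of Saharsh and Jagtap that a quadratic program with one barrier constraint achieves formation tracking and maintains bearing rigidity under a limited sensing range. The theorem is false as stated. We give a three-agent closed-loop trajectory that meets all of its hypotheses, in an instance that no controller can solve. We then prove a corrected theorem for the same dynamics, with a different single constraint. It assumes that each follower has two earlier agents as references, which are strictly within range and form with it a triangle of the same orientation at the start and at the target. The two references must also stay distinct and less than twice the range apart, which is automatic for triangulated assignments. The proof rests on one quadratic equation and one differential inequality.

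## 1 Introduction

Robots without global positioning must hold their formation through measurements of their neighbors. Bearings and leader positions determine the followers' positions exactly when the follower block of the bearing Laplacian is nonsingular [3]. With sensors of finite range, the motion of the team can destroy this property, so the controller has to protect it.

Rigidity can be maintained by estimating a global eigenvalue [4]. Recent works use a local test instead: each follower must see two earlier agents and must not be collinear with them [6, 7]. Quadratic programs (QPs) built from control barrier functions (CBFs) [5] are a natural way to enforce such a test. Building on [2], Saharsh and Jagtap [1, Theorem 3] state that a QP with one reachability CBF constraint, switched between two targets, maintains rigidity and attains the formation. Their argument combines ultimate bounds, jump estimates and dwell times.

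That statement cannot be proved at full strength, because it is false (Theorem 1). A repair has to change both the hypotheses and the controller.

Our main contribution is such a repair, with a short proof (Theorem 3). It keeps the heterogeneous nonlinear dynamics, the distributed single-constraint QP and both conclusions of [1]. It needs no switching, no speed bound and no measurement of neighbors' inputs. It requires three things:

- an assignment of two references to each follower (Assumption 1);
- initial and desired reference triangles that have the same orientation and reference links strictly within range (Assumption 2);
- references that stay distinct and less than twice the range apart, which we prove for triangulated assignments.

The idea is to map the region in which a follower may move onto the whole plane. A bounded tracking error in the new coordinates then implies rigidity, so only a tracking problem remains. The closest earlier design is that of Mehdifar et al. [8], and the tracking step is a standard argument from funnel control [11, 12].

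## 2 Problem Formulation

*Notations.* The Euclidean norm and the induced matrix norm are written $\|\cdot\|$. For $x,x'\in\mathbb R^2$, we put $x\times x'=x_1x_2'-x_2x_1'$.

### 2.1 System Description

There are $n$ planar agents with dynamics

$$\dot p_i=v_i,\qquad \dot v_i=f_i(v_i)+h_i(v_i)u_i,\qquad p_i,v_i,u_i\in\mathbb R^2. \tag{1}$$

The maps $f_i$ and $h_i$ are locally Lipschitz. The matrix $h_i(v)$ is invertible for every $v$, as the controller of [1] also requires. The agents use a common orientation frame.

### 2.2 Graph-based Communication Framework

Write $p_{ij}=p_j-p_i$ and $g_{ij}=p_{ij}/\|p_{ij}\|$. The pair $\{i,j\}$ belongs to the edge set $\mathcal E(t)$ when $\|p_{ij}(t)\|\le\lambda$, where $\lambda$ is the sensing range. The agents are divided into leaders and followers. The follower block $\mathcal B_{ff}(t)$ of the bearing Laplacian is the symmetric matrix with quadratic form

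$$\omega^\top\mathcal B_{ff}(t)\,\omega=\sum_{\{i,j\}\in\mathcal E(t)}\big\|(I_2-g_{ij}g_{ij}^\top)(\omega_i-\omega_j)\big\|^2, \tag{2}$$

where $\omega_l=0$ for every leader $l$. Thus $\omega$ is in its kernel exactly when $\omega_i-\omega_j$ is parallel to $g_{ij}$ on every edge. As in [1], collision avoidance is not an objective. A coincident pair has no bearing and is omitted from (2).

### 2.3 Problem Formulation

The desired motion is $p_i^d(t)=p_i^*+t\,v_L$, where the points $p_i^*$ are distinct and $v_L$ is constant. Its bearings are denoted $g_{ij}^d$. The leaders follow this motion exactly.

**Problem 1.** Find distributed inputs for the followers such that $\det\mathcal B_{ff}(t)\neq0$ for all $t\ge0$ and $g_{ij}(t)\to g_{ij}^d$ on the edges.

### 2.4 Reachability Control Barrier Function

We first recall the controller of [1]. Follower $i$ has two references $j_1,j_2$, which are a distance $d$ apart and subtend an angle $\nu$ at $p_i$. The design constants are $\nu_{\rm safe}$, $\eta$ and $R_{\rm crit}$, with $d/2<\eta<R_{\rm crit}<\lambda$. There are two modes.

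- *Mode b* applies when both reference links have length at most $R_{\rm crit}$ and $\sin\nu\ge\sin\nu_{\rm safe}$. The target is the intersection of the lines through the references in the desired bearing directions, and $v_T=v_L$.
- *Mode r* applies otherwise. The target is the point at distance $\eta$ from both references, to the left of the segment from $j_1$ to $j_2$, and $v_T$ is the velocity of a reference. This target has height $h^r=\sqrt{\eta^2-d^2/4}$ above the segment and must satisfy $\sin\nu>\sin\nu_{\rm safe}$.

Let $\xi_p$ be the vector from the follower to its target, and let $\xi_v=v_T-v_i+\kappa_1\xi_p$. The nominal input is

$$u_{iv}=h_i^{-1}\big(-f_i-\kappa_1\xi_p+\kappa_1(v_T-v_i)+\kappa_2\xi_v\big). \tag{3}$$

Let $\theta$ be the angle between $v_i$ and $\xi_p$. Put $t_1=0$, and let $t_2<t_3<\cdots$ be the times at which the target jumps. On $[t_k,t_{k+1})$, the QP returns the input nearest to $u_{iv}$ for which

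$$\frac{d}{dt}\cos\theta\ge\frac{\mu_k}{\tau_k},\qquad \mu_k=\cos\gamma_k-\cos\theta(t_k)>0, \tag{4}$$

where $\gamma_k,\tau_k>0$ are design parameters.

**Claim** ([1, Theorem 3]). This controller solves Problem 1 under the following hypotheses.

- **(H1)** $\det\mathcal B_{ff}(0)\ne0$, the leaders' subgraph is bearing rigid, and neighbors' relative states and inputs are measured.
- **(H2)** $\cos\theta(t)\neq-1$ for all $t$.
- **(H3)** $\kappa_1>1$ and $\kappa_2>1+\kappa_1/2$.
- **(H4)** At each jump, $V=\frac12\|\xi_p\|^2+\frac12\|\xi_v\|^2$ grows by at most a factor $\zeta\ge1$, and

$$\zeta\sqrt{\Delta_j^2/(2\alpha)}<h^r-R_{\rm crit}^2\sin\nu_{\rm safe}/d. \tag{5}$$

Here $\alpha=\frac12\min\{\kappa_1-1,\ 2\kappa_2-\kappa_1-2\}$ and $\Delta_j=\Gamma_{jf}v_{\max}+(\Gamma_{jh}v_{\max}+1)\|u_j\|$. The numbers $\Gamma_{jf},\Gamma_{jh}$ are the Lipschitz constants of $f_j,h_j$ for a reference $j$, and $v_{\max}$ bounds the speeds.

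**Theorem 1.** *The Claim is false. There is an instance with three double integrators in which the closed loop has a solution on $[0,\infty)$ that satisfies (H1)–(H4) and does not attain the formation. No controller solves Problem 1 in this instance.*

*Proof.* Take $f_i=0$ and $h_i=I_2$. The leaders are $p_1=(t-1,0)$ and $p_2=(t+1,0)$. The follower has

$$p_3^d=(t,-1),\qquad p_3(0)=(0,\tfrac12),\qquad v_3(0)=(1,\tfrac1{10}).$$

Choose any $\gamma_k\in(0,\pi/2)$, and set

$$\lambda=3,\quad R_{\rm crit}=\tfrac32,\quad \eta=\sqrt2,\quad \sin\nu_{\rm safe}=\tfrac45,\quad \kappa_1=2,\quad\kappa_2=3,\quad\tau_k=2.$$

*No controller succeeds.* By (2), $\mathcal B_{ff}$ is nonsingular only if the follower sees both leaders and is off their line. The follower starts above this line, and convergence of the bearings would take it below.

*The trajectory.* We construct a motion $p_3=(t,\frac12+x(t))$ under the nominal input, and then check that the QP returns this input. For $|x|<\frac12$ both links are shorter than $R_{\rm crit}$. At height $\ell=\frac12+x$ we have $\sin\nu=2\ell/(1+\ell^2)$, so mode b applies exactly when $x\ge0$. The targets in modes b and r are $(t,-1)$ and $(t,1)$, and $v_T=v_L$ in both. Hence (3) equals $4\xi_p+5(v_L-v_3)$, which gives

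$$\ddot x+5\dot x+4x=\begin{cases}-6,&x\ge0,\\ \ \ 2,&x<0,\end{cases}\qquad x(0)=0,\quad \dot x(0)=\tfrac1{10}. \tag{6}$$

The energy $E=\frac12\dot x^2+2x^2+\max\{6x,-2x\}$ is continuous and satisfies $\dot E=-5\dot x^2\in[-10E,0]$. Therefore

$$e^{-10t}/200\le E\le1/200,\qquad |\dot x|\le 1/10,\qquad |x|\le1/400.$$

By (6), between switches $\ddot x$ has the sign of $-x$ and $1.4\le|\ddot x|\le7$. An arc that leaves $x=0$ with speed $w>0$ therefore returns with nonzero speed, after a time of at least $2w/7$, and continues on the other side. Since $w^2=2E\ge e^{-10t}/100$, the switching times do not accumulate. The motion is thus defined for all $t\ge0$.

*The constraint.* The vector $\xi_p$ is vertical, so $\cos\theta=\pm\dot x/\sqrt{1+\dot x^2}$, with the minus sign in mode b. Each arc starts with $\cos\theta<0$, so $0<\mu_k<2$. On each arc,

$$\frac{d}{dt}\cos\theta=\frac{|\ddot x|}{(1+\dot x^2)^{3/2}}>1>\frac{\mu_k}{\tau_k}.$$

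The nominal input satisfies (4), so it is the solution of the QP.

*The hypotheses.* (H1) and (H3) are immediate, and (H2) holds because $|\cos\theta|\le\frac1{10}$. The mode r target has $\sin\nu=1>\frac45$. On either side of a jump, $\|\xi_p\|\in\{\frac12,\frac32\}$ and $\|\xi_v\|\le3.1$. Thus $\frac18\le V\le6$ there, and we may take $\zeta=48$. The leaders have $\Gamma_{jf}=0$ and $u_j=0$, so $\Delta_j=0$ and (5) reads $0<\frac1{10}$.

All hypotheses hold, yet the follower's height stays within $1/400$ of $\frac12$, while its desired height is $-1$. Hence $g_{31}\not\to g_{31}^d$. ∎

**Remark 1.** The constraint (4) also has to be replaced. Since $\cos\theta$ is bounded, (4) cannot hold on an unbounded interval. However, if the team converges to a formation that lies strictly inside the mode b region, the target eventually stops jumping, and the last interval is unbounded.

## 3 Subproblem Formulation

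As in [1], we give each follower a local task involving two references.

**Assumption 1.** The agents are numbered with the leaders first, and every follower $i$ has two fixed references $j_1,j_2<i$. The follower measures its own velocity and, while its references are in range, their relative positions and velocities.

**Remark 2.** The controller of [1] uses such an assignment, and [1, Lemma 2] asserts that (H1) provides one. This is not so. Take $\lambda=10$, leaders $p_1=(0,0)$, $p_2=(9,0)$, and followers $p_3=(0,9)$, $p_4=(1,8)$, $p_5=(9,9)$. The edges are $12,13,14,25,34,35,45$. For a kernel vector of (2), the triangles $134$ and $345$ force $\omega_k=c\,p_k$ for $k=3,4,5$ and a single scalar $c$. The edge $25$ then forces $c=0$. So (H1) holds, but no follower sees both leaders, and none can come first.

**Subproblem 1.** Follower $i$ must keep $\|p_{ij_1}\|<\lambda$, $\|p_{ij_2}\|<\lambda$ and $p_{ij_1}\times p_{ij_2}\neq0$ for all $t\ge0$, and must achieve $p_i(t)-p_i^d(t)\to0$.

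**Assumption 2.** For every follower $i$, both reference links are shorter than $\lambda$ in the initial and in the desired configuration. The cross product $p_{ij_1}\times p_{ij_2}$ is nonzero and has the same sign $\sigma_i\in\{\pm1\}$ in both.

A continuous cross product that never vanishes keeps its sign. So when the desired reference bearings are non-parallel, as [1] requires, Assumption 2 is necessary for solving all the subproblems, except that it excludes desired links of length exactly $\lambda$.

Subproblem 1 also forces the *base condition*

$$0<\|p_{j_1}(t)-p_{j_2}(t)\|<2\lambda\qquad\text{for all }t\ge0. \tag{7}$$

The controller of [1] presupposes (7) along its own closed loop, since it needs $0<d<2\eta<2\lambda$. We call an assignment *triangulated* if, for each follower, either both references are leaders or one is a reference of the other. For such assignments we will prove (7).

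The following reduction is known; see [1, Theorem 2] and the quantitative version in [7, Theorem 1].

**Theorem 2.** *Under Assumption 1, if every follower solves Subproblem 1, then Problem 1 is solved.*

*Proof.* Let $\mathcal B_{ff}(t)\omega=0$. Let $i$ be a follower, and suppose that $\omega_j=0$ for all $j<i$. By (2), $\omega_i$ is parallel to the two independent vectors $g_{ij_1}$ and $g_{ij_2}$, so $\omega_i=0$. Induction gives $\omega=0$. The bearings converge because $p_{ij}(t)\to p_j^*-p_i^*\ne0$. ∎

## 4 CBF-inspired Rigidity Maintenance and Formation Tracking

### 4.1 Determination of Barrier Coordinates

Fix a follower $i$ and write $r=(p_{j_1},p_{j_2})$. Let $\mathcal R$ be the open set of pairs $r$ whose distance $d$ lies in $(0,2\lambda)$. Define three margins,

$$a_0=\sigma_i\,p_{ij_1}\times p_{ij_2},\qquad a_1=\lambda^2-\|p_{ij_1}\|^2,\qquad a_2=\lambda^2-\|p_{ij_2}\|^2.$$

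The follower must stay in $H_i(r)=\{p_i: a_0,a_1,a_2>0\}$, which is one half of the lens common to two sensing discs. On this set we use the coordinates

$$y_i=\Phi_i(p_i,r)=\Big(\ln\frac{a_1}{a_0},\ \ln\frac{a_2}{a_0}\Big). \tag{8}$$

They depend only on $p_{ij_1}$ and $p_{ij_2}$, so a common translation of the three agents leaves them unchanged.

**Lemma 1.** *For each $r\in\mathcal R$, the map $\Phi_i(\cdot,r)$ is a bijection from $H_i(r)$ onto $\mathbb R^2$. Its inverse $\Psi_i(y,r)$ is smooth on $\mathbb R^2\times\mathcal R$. In particular, $J_i=\partial\Phi_i/\partial p_i$ is invertible.*

*Proof.* Choose orthonormal axes in which $p_{j_1}=(-d/2,0)$, $p_{j_2}=(d/2,0)$ and $p_i=(x_1,x_2)$. Orient the second axis so that $a_0=dx_2$. With $c=\lambda^2-d^2/4>0$,

$$a_1=c-x_1^2-x_2^2-dx_1,\qquad a_2=c-x_1^2-x_2^2+dx_1.$$

Write a given $y\in\mathbb R^2$ as $(\ln Y_1,\ln Y_2)$. A point lies in $H_i(r)$ and has coordinates $y$ if and only if $x_2>0$, $a_1=Y_1a_0$ and $a_2=Y_2a_0$. Put $m=(Y_2-Y_1)/2$ and $\beta=(Y_1+Y_2)/2$. The difference and the sum of the two equations are

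$$x_1=mx_2,\qquad (1+m^2)x_2^2+\beta d\,x_2-c=0.$$

Since $c>0$, the quadratic has positive discriminant and exactly one positive root. This root and the chosen axes depend smoothly on $(y,r)$. Differentiating $\Phi_i(\Psi_i(y,r),r)=y$ in $y$ shows that $J_i$ is invertible. ∎

### 4.2 Controller Design

Let $y_i^*$ be the value of (8) in the desired formation. The follower stores these two numbers and uses the set point $\bar y_i\equiv y_i^*$. For use in Section 5, we also allow $\bar y_i(t)$ to be any $C^2$ function that equals $y_i^*$ for $t\ge1$.

Fix a rate $\kappa>0$, and define

$$\delta_i=y_i-\bar y_i,\qquad s_i=\dot\delta_i+2\kappa\delta_i.$$

At time $0$ the follower picks any $\rho_{i0}>\|s_i(0)\|$. Its barrier function $b_i$ is given by

$$\rho_i(t)=\rho_{i0}e^{-\kappa t},\qquad z_i=s_i/\rho_i,\qquad b_i=1-\|z_i\|^2,$$

so that $b_i(0)>0$. Let the nominal input $u_i^0$ be any locally Lipschitz function of time and the follower's measurements, for example $u_i^0=0$. The follower applies

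$$\begin{aligned}u_i=\arg\min_{q\in\mathbb R^2}\ &\tfrac12\|q-u_i^0\|^2\\ \text{s.t. }\ &z_i^\top J_i\,(f_i+h_iq)\le2-1/b_i.\end{aligned} \tag{9}$$

This QP uses only the measurements in Assumption 1. The agents numbered below $i$ move independently of $i$, so (7) for follower $i$ is a condition on those agents alone.

**Theorem 3.** *Consider the agents (1) under Assumptions 1 and 2, with arbitrary initial follower velocities, and let every follower apply (9). Suppose that the assignment is triangulated or, more generally, that the references of each follower satisfy (7). Then the closed loop has a unique solution on $[0,\infty)$, along which (9) is always feasible. Every follower solves Subproblem 1, with*

$$\|p_i(t)-p_i^d(t)\|=O(e^{-\kappa t}).$$

*Hence rigidity is maintained, the formation is attained, and Problem 1 is solved.*

*Proof.* We show by induction on $i$ that $p_i$ is $C^2$ on $[0,\infty)$, obeys the stated bound and, for a follower, stays in $H_i(r(t))$. This is clear for the leaders. Fix a follower and drop its index. Its references move along a $C^2$ curve $r(t)$.

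In the triangulated case, (7) follows from what is already known. If both references are leaders, their distance is constant, and it lies in $(0,2\lambda)$ by Assumption 2. If one is a reference of the other, their distance lies in $(0,\lambda)$ by induction. In every case, then, $r(t)\in\mathcal R$ for all $t$.

*Step 1: the QP is well posed.* Let

$$D=\{(t,p,v):\ t\ge0,\ p\in H(r(t)),\ b>0\}.$$

This set is relatively open and contains the initial state. The constraint in (9) has the form $K^\top q\le L$, with $K=(Jh)^\top z$ and $L=2-1/b-z^\top Jf$. Where $K\neq0$, the minimizer is

$$u=u^0-\max\{0,\ K^\top u^0-L\}\,K/\|K\|^2. \tag{10}$$

Where $K=0$, Lemma 1 gives $z=0$ and hence $L=1$, so $u=u^0$ in a neighborhood. The feedback is therefore defined and locally Lipschitz on $D$. There is a unique maximal solution in $D$, on an interval $[0,T)$, and $p$ is $C^2$.

*Step 2: the error decays.* On $[0,T)$ we have $\dot\delta=-2\kappa\delta+s$ and $\|s\|<\rho_0e^{-\kappa t}$. Integration gives

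$$\|\delta(t)\|\le\big(\|\delta(0)\|+\rho_0/\kappa\big)e^{-\kappa t}. \tag{11}$$

In particular, $y=\bar y+\delta$ and $\dot y=\dot{\bar y}+s-2\kappa\delta$ are bounded.

*Step 3: the solution is global.* Suppose that $T<\infty$. By Lemma 1,

$$p=\Psi(y,r),\qquad v=\partial_y\Psi\,\dot y+\partial_r\Psi\,\dot r.$$

The right-hand sides are continuous functions of $(t,y,\dot y)\in[0,T]\times\mathbb R^4$. By Step 2, $(t,p,v)$ therefore stays in a compact set $Q$ on which $a_0,a_1,a_2>0$.

The chain rule gives $\dot s=J\dot v+w(t,p,v)$, where $w$ is continuous because $r$ and $\bar y$ are $C^2$. Let $W$ bound $\|w\|$ on $Q$. Using $\rho\dot z=\dot s+\kappa\rho z$, the constraint in (9) and $\|z\|<1$, we obtain

$$\frac{\rho}{2}\,\dot b=-z^\top J\dot v-z^\top w-\kappa\rho\|z\|^2\ \ge\ \frac1b-(2+W+\kappa\rho_0). \tag{12}$$

Thus $b$ increases whenever it is below $1/(2+W+\kappa\rho_0)$, and so

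$$b\ge b_*:=\min\{b(0),\ 1/(2+W+\kappa\rho_0)\}>0.$$

The solution stays in the compact subset $Q\cap\{b\ge b_*\}$ of $D$, which contradicts maximality. Hence $T=\infty$, and $p(t)\in H(r(t))$ for all $t$.

*Step 4: convergence.* Translation invariance gives

$$p(t)-tv_L=\Psi\big(y(t),\ r(t)-t(v_L,v_L)\big).$$

By (11) and the induction hypothesis, the argument of $\Psi$ tends to $(y^*,r^*)$ at rate $O(e^{-\kappa t})$, where $r^*=(p_{j_1}^*,p_{j_2}^*)$. Assumption 2 gives $r^*\in\mathcal R$ and $\Psi(y^*,r^*)=p^*$. Since $\Psi$ is smooth, $p(t)-p^d(t)=O(e^{-\kappa t})$.

This completes the induction, and Theorem 2 gives the last assertion. ∎

**Remark 3.** Although $\rho_i\to0$, the inputs are bounded whenever the nominal inputs are. Suppose inductively that the references have bounded velocities and accelerations. In the frame moving with the leaders, $r(t)$ converges in $\mathcal R$, so it stays in a compact subset of $\mathcal R$. Step 3 then yields uniform bounds on $v$, $J$, $J^{-1}$ and $w$, and a single $b_*>0$ for all time. Since $1/b-2\le\|z\|^2/b$, formula (10) gives

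$$\|u-u^0\|\le\|(Jh)^{-1}\|\big(\|J(f+hu^0)\|+1/b_*\big).$$

The follower's input and acceleration are therefore bounded too.

## 5 Results & Discussions

Two cases show the scope of the corrected theorem.

Case (i): *A solvable instance on which the controller of [1] loses rigidity.* In the example of Theorem 1, change the data to $p_3^d=(t,1)$, $v_3(0)=(1,-7)$ and $\tau_1=800$. The two targets now coincide, so there are no jumps. The nominal input gives $\ddot x+5\dot x+4x=2$, whose solution is

$$x(t)=\tfrac12-3e^{-t}+\tfrac52e^{-4t}.$$

On $[0,\ln2]$ we have $x<\frac12$, $|\dot x|\le7$ and $\ddot x\ge1$. Hence $\frac{d}{dt}\cos\theta\ge50^{-3/2}>\mu_1/\tau_1$. On this interval the QP returns the nominal input and (H1)–(H4) hold. The follower's height at time $\ln2$ is $-\frac{11}{32}$, so it has crossed the leaders' line and rigidity has been lost. This instance is triangulated and satisfies Assumptions 1 and 2, so (9) solves it.

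Case (ii): *Assignments that are not triangulated.* Here (7) can be secured through the set points, at the cost of planning them offline from the initial state of the whole team. Place the leaders at $p_l^*$, and let $\mathcal C$ be the open set of follower configurations in which $p_i\in H_i(p_{j_1},p_{j_2})$ for every follower $i$.

**Corollary 1.** *Under Assumptions 1 and 2, the following are equivalent.*

- *(a) Some continuous motion solves Subproblem 1 for every follower.*
- *(b) The initial and desired configurations lie in the same connected component of $\mathcal C$.*
- *(c) For suitable $\bar y_i$ and $\rho_{i0}$, the controller (9) solves Subproblem 1 for every follower.*

*Proof.* Put $\tilde p_i=p_i-tv_L$. Under (a), $\tilde p(t)$ is a curve in $\mathcal C$ that eventually enters a ball about $p^*$ contained in $\mathcal C$. This gives (b). Clearly (c) implies (a).

Assume (b). Since $\mathcal C$ is open, it contains a smooth curve $\bar p(t)$ that has the same initial position and velocity as $\tilde p$ and equals $p^*$ for $t\ge1$. Let $\bar y_i$ be the value of (8) along $\bar p$. Then $\delta_i(0)=s_i(0)=0$, so we may take every $\rho_{i0}$ equal to any $\varepsilon>0$.

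We show by induction that (7) holds for small $\varepsilon$, and that $\sup_t\|\tilde p_i-\bar p_i\|\to0$ as $\varepsilon\to0$. The planned reference pair of follower $i$ ranges over a compact subset of $\mathcal R$. By induction, the actual pair in the moving frame is uniformly close to it, so (7) holds for small $\varepsilon$. Steps 1–4 then apply to follower $i$, and (11) gives $\|\delta_i\|\le\varepsilon/\kappa$. Uniform continuity of $\Psi_i$ on compact sets completes the induction. Theorem 3 now gives (c). ∎

The corollary concerns motions that keep the assigned reference triangles. With more than three agents, Problem 1 might also be solved by exchanging links during the motion. Neither [1] nor this paper treats that possibility.

*Comparison with existing works.* In [1], tracking and rigidity have separate targets, which leads to a switched system and its jump and dwell-time analysis. Lemma 1 removes the need for a second target, and (12) replaces the switching analysis. The controller (9) is time-varying and stores $y_i^*$, which depends on desired distances as well as desired bearings. We know of no other proof or correction of the Claim.

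Mehdifar et al. [8] already steer each follower in coordinates attached to its two references, using prescribed performance bounds and a triangulated hierarchy. They treat single integrators and use bipolar coordinates, which do not involve the sensing range. Our coordinates apply the log-ratio transformation [10] to the two range margins and the signed area. Signed areas are an established way to exclude reflected formations [9].

Song, Liu and Feng [7] observe that crossing a singular configuration can be unavoidable, which is the obstruction used in Theorem 1. Their bearing-only controller allows such crossings during a transient and works on a fixed graph. The acquisition scheme in [6] handles limited range and collisions, with static leaders and guarantees that depend on its filter remaining feasible.

The compactness argument in Step 3 comes from funnel control [11, 12], and funnels that shrink to zero appear in [13]. The connection between funnels and CBFs is developed in [14, 15].

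## 6 Conclusion

The main theorem of [1] fails already for three double integrators. Under Assumptions 1 and 2 and the base condition, a different single-constraint QP maintains rigidity and attains the formation exponentially fast. The base condition is automatic for triangulated assignments. For other assignments, planned set points secure it whenever the subproblems are solvable. Prescribed input limits, general collision avoidance and changes of references remain outside these results.

## References

[1] S. Saharsh and P. Jagtap, "Rigidity-aware formation tracking under sensing range constraints via single control barrier function constraint," arXiv:2608.16115, 2026.

[2] S. Saharsh and P. Jagtap, "Control barrier function only formation tracking in multi-agent systems," arXiv:2606.25452, 2026.

[3] S. Zhao and D. Zelazo, "Localizability and distributed protocols for bearing-based network localization in arbitrary dimensions," *Automatica*, vol. 69, pp. 334–341, 2016.

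[4] D. Zelazo, A. Franchi, H. H. Bülthoff, and P. Robuffo Giordano, "Decentralized rigidity maintenance control with range measurements for multi-robot systems," *International Journal of Robotics Research*, vol. 34, no. 1, pp. 105–128, 2015.

[5] A. D. Ames, S. Coogan, M. Egerstedt, G. Notomista, K. Sreenath, and P. Tabuada, "Control barrier functions: Theory and applications," in *European Control Conference*, 2019, pp. 3420–3431.

[6] S. Saharsh, V. Talnikar, and P. Jagtap, "Collision-free acquisition of rigid sensing graphs under limited sensing range: A hybrid control barrier function approach for heterogeneous multi-robot systems," arXiv:2607.10170, 2026.

[7] Z. Song, L. Liu, and G. Feng, "Singular configuration analysis and rigidity margin acquisition for bearing-only formation tracking," arXiv:2612.07041, 2026.

[8] F. Mehdifar, C. P. Bechlioulis, J. M. Hendrickx, and D. V. Dimarogonas, "2-D directed formation control based on bipolar coordinates," arXiv:2108.00916, 2021.

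[9] T. Sugie, B. D. O. Anderson, Z. Sun, and H. Dong, "On a hierarchical control strategy for multi-agent formation without reflection," arXiv:1808.00312, 2018.

[10] J. Aitchison, "The statistical analysis of compositional data," *Journal of the Royal Statistical Society, Series B*, vol. 44, no. 2, pp. 139–177, 1982.

[11] A. Ilchmann, E. P. Ryan, and C. J. Sangwin, "Tracking with prescribed transient behaviour," *ESAIM: Control, Optimisation and Calculus of Variations*, vol. 7, pp. 471–493, 2002.

[12] T. Berger, H. H. Lê, and T. Reis, "Funnel control for nonlinear systems with known strict relative degree," *Automatica*, vol. 87, pp. 345–357, 2018.

[13] J. G. Lee and S. Trenn, "Asymptotic tracking via funnel control," in *IEEE Conference on Decision and Control*, 2019.

[14] L. Lanza, J. Köhler, D. Dennstädt, T. Berger, and K. Worthmann, "A model-free approach to control barrier functions using funnel control," arXiv:2505.17887, 2025.

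[15] L. Lanza, J. Köhler, D. Dennstädt, T. Berger, and K. Worthmann, "A model-free approach to control barrier functions for higher-order systems," arXiv:2606.04790, 2026.
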